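\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ot}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Underdamped Langevin MCMC and the condition number:\\ linear for the chain, logarithmic for the problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Chatterji, Bartlett and Jordan showed that underdamped Langevin MCMC samples an $m$-strongly log-concave density on $\R^d$ with condition number $\kappa$ to 2-Wasserstein error $\varepsilon$ in $\Ot(\kappa^2\cR)$ steps, where $\cR=1+\sqrt{d/m}/\varepsilon$. They asked whether $\kappa^2$ can be replaced by $\kappa$, and later work reached $\kappa^{3/2}$. We prove that their algorithm, unmodified, needs $\Ot(\kappa\cR)$ steps. We also prove the analogous bound in total variation, and a matching Wasserstein lower bound that holds for every friction.

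The power of $\kappa$ is a feature of the chain and not of the sampling problem. With the same assumptions and oracle, a different algorithm uses $\Ot(d\,\cR^2)$ gradients, and $\kappa$ enters only through logarithms. For fixed $\cR$ and ill-conditioned targets this is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
Our starting point is the underdamped Langevin diffusion
\begin{equation}\label{e:sde}
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\nabla f(x_t)\,dt+\sqrt{2\gamma u}\,dB_t ,
\end{equation}
which leaves $p^*(x,v)\propto\exp(-f(x)-|v|^2/2u)$ invariant. Freezing the gradient over intervals of length $\delta$ turns \eqref{e:sde} into a Markov chain that uses one gradient per step (Algorithm 1 below). Cheng, Chatterji, Bartlett and Jordan \cite{ccbj} analyzed this chain for $L$-smooth, $m$-strongly convex $f$. Put
\[
\kappa=L/m,\qquad \cR=1+\frac{\sqrt{d/m}}{\varepsilon}.
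\]
Their main theorem gives Wasserstein error $\varepsilon$ after $\Ot(\kappa^2\cR)$ steps from a point near the minimizer. In their conclusion they ask whether $\kappa^2$ can be lowered to $\kappa$, and they point to the absence of lower bounds.

We answer the question affirmatively and supply the lower bound. The analysis in \cite{ccbj} adds up the sizes of the errors made in successive steps. Along a stationary trajectory these errors largely cancel: their sum is a martingale plus a term that does not grow with time. Using this cancellation removes a full factor of $\kappa$ from the bias.

\subsection{Related Work}
For Algorithm 1, Dalalyan and Riou-Durand \cite{drd} improved the Wasserstein bound to $\Ot(\kappa^{3/2}\cR)$, the best earlier bound we know of. Zhang et al.\ \cite{zclbe} obtained the same power of $\kappa$ in KL divergence, and Zhang, Di, Li and Gu \cite{zdlg} replaced the dimension by a trace. For a much smaller friction than that of \cite{ccbj}, Lu \cite{lu} proved accelerated entropy decay of the continuous-time process. Closest in spirit to our main theorem are two recent papers. Pedrotti and Whalley \cite{pw} showed that the overdamped Euler chain already achieves the dependence $\sqrt d/\varepsilon$, and Chen, Chewi, Lu and Zhang \cite{cclz} gave sharp dimension dependence for midpoint schemes.

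Other samplers are faster than Algorithm 1. The randomized midpoint method \cite{sl} needs $\Ot(\kappa^{7/6}\cR^{1/3}+\kappa\cR^{2/3})$ gradients. Reflected proximal dynamics \cite{ygc} needs $\Ot(\sqrt\kappa\,d^{1/4})$ queries from a warm start. At $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice \cite{oai}. Geometric random walks avoid any power of $\kappa$, but the published bounds known to us are superlinear in $d$. For example, rounding takes $\Ot(d^3)$ function values \cite{lpst}, and sampling from a cold start then takes $\Ot(d^{5/2})$ \cite{kv}.

Several of our tools are borrowed. The twisted norm is that of \cite{ccbj}. The martingale decomposition goes back to Gordin \cite{gordin}, and its counterpart for numerical schemes is the Poisson equation method of Mattingly, Stuart and Tretyakov \cite{mst}. The short-time smoothing functional is H\'erau's \cite{herau}. The feedback with increasing gain in Appendix \ref{a:tv} follows the shifted couplings of Altschuler, Chewi and Zhang \cite{acz}.

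Our second algorithm rests on the dimensional reduction discovered by Parisi and Sourlas \cite{ps}: the value at one point of the ground state of a planar field in a Gaussian environment has a Gibbs law. Rigorous versions for second-order operators are in \cite{klp,adg}. We need a quantitative version for operators of high order, so we include a proof. Sampling by minimizing a randomly perturbed energy is known as perturb-and-MAP \cite{py}.

\subsection{Contributions}
Theorem \ref{t:main} shows that Algorithm 1, with the friction and mass used in \cite{ccbj}, reaches error $\varepsilon$ in $\Ot(\kappa\cR)$ steps. The step size does not depend on $\kappa$ or on the initial point, and an effective dimension replaces $d$. Theorem \ref{t:tv} gives linear dependence on $\kappa$ in total variation. Theorem \ref{t:lower} shows that retuning cannot improve the product $\kappa\cR$. These three results determine the rate of Algorithm 1. They do not make it the fastest known sampler.

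Theorem \ref{t:field} concerns the problem itself and gives a sampler with $\Ot(d\,\cR^2)$ gradient queries. For fixed $\cR$ and $\kappa\ge d^{2+c}$, it improves on every published bound we know of and is nearly optimal. It is not a high-accuracy result, because its cost is quadratic in $1/\varepsilon$.

\subsection{Organization of the Paper}
Section \ref{s:results} states the results. Section \ref{s:cont} proves a smoothing estimate for the diffusion, and Section \ref{s:disc} uses it to analyze the discretization. Sections \ref{s:main} and \ref{s:field} prove Theorems \ref{t:main} and \ref{t:field}. The appendices contain the proofs of Theorems \ref{t:tv} and \ref{t:lower} and three technical lemmas.

\subsection{Notation and Definitions}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a random vector, $\|Y\|=(\E|Y|^2)^{1/2}$. The letter $C$ denotes a universal constant that may change from line to line. The notation $\Ot$ hides powers of logarithms of the problem parameters.

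\subsubsection{Assumptions on $f$}
The assumptions are those of \cite{ccbj}.
\begin{itemize}
\item[(A1)] $f\in C^2(\R^d)$ and $\nabla f$ is $L$-Lipschitz.
\item[(A2)] $f$ is $m$-strongly convex, with $m>0$.
\end{itemize}
An algorithm may query $\nabla f$. It is given $m$, $L$ and a point $x^{(0)}$ within a known distance $\cD$ of the minimizer $x^*$.

\subsubsection{Distances and Effective Dimension}
The distance $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|$ over $X\sim\mu$ and $Y\sim\nu$. The position marginal of $p^*$ is $p^*_x\propto e^{-f}$. The effective dimension is
\[
d_*=\frac1L\E_{p^*}\operatorname{tr}\nabla^2f=\frac1L\E_{p^*}|\nabla f|^2\le d .
\]

\section{Results}\label{s:results}
\subsection{Algorithm}
\begin{quote}
\textbf{Algorithm 1} (underdamped Langevin MCMC \cite{ccbj}). For $k=0,\dots,n-1$, solve on $[k\delta,(k+1)\delta]$ the linear equation
\[
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\nabla f(x_{k\delta})\,dt+\sqrt{2\gamma u}\,dB_t .
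\]
\end{quote}
Each step is one draw from an explicit Gaussian law. We denote the law of $(x_{k\delta},v_{k\delta})$ by $p^{(k)}$.

\subsection{Main Result}
\begin{theorem}\label{t:main}
Run Algorithm 1 with $\gamma=2$, $u=1/L$ and $\delta\le1/2$. For every initial law and every $n$,
\[
W_2(p^{(n)},p^*)\le3e^{-n\delta/(128\kappa)}\,W_2(p^{(0)},p^*)+C\delta\sqrt{d_*/m}.
\]
In particular, start at $(x^{(0)},0)$ and take $\delta=\min\{1/2,\ \varepsilon\sqrt{m/d_*}/(2C)\}$. Then $W_2(p^{(n)},p^*)\le\varepsilon$ after
\[
O\left(\kappa\Big(1+\frac{\sqrt{d_*/m}}{\varepsilon}\Big)\log\Big(2+\frac{d/m+\cD^2}{\varepsilon^2}\Big)\right)
\]
steps, and at all later steps.
\end{theorem}

\subsubsection{Result in Total Variation}
\begin{theorem}[Proved in Appendix \ref{a:tv}]\label{t:tv}
In the setting of Theorem \ref{t:main}, if $T=n\delta\ge1025$, then
\[
\KL(p^*\,\|\,p^{(n)})\le C\Big(\frac{L\,W_2^2(p^{(0)},p^*)}{T}+\delta^2d_*\log T\Big).
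\]
Consequently, Algorithm 1 reaches total variation error $\varepsilon$ from $(x^{(0)},0)$ in $\Ot(\kappa(1+\sqrt{d_*}/\varepsilon))$ steps.
\end{theorem}

\subsubsection{Lower Bound}
\begin{theorem}[Proved in Appendix \ref{a:lower}]\label{t:lower}
Let $d\ge\kappa\ge C$ and $\varepsilon\le\sqrt{d/m}/\kappa$. There are a function $f$ satisfying (A1) and (A2), and a point $x^{(0)}$ with $|x^{(0)}-x^*|=\sqrt{d/m}$, with the following property. Run Algorithm 1 from $(x^{(0)},0)$ with any $\gamma,u,\delta>0$ such that $uL\delta\le\gamma$. If the law of $x_{k\delta}$ is within $W_2$ distance $\varepsilon$ of $p_x^*$ for all $k\ge n$, then $n\ge\kappa\cR/C$.
\end{theorem}

The ratio $u\delta/\gamma$ is the step size of the gradient step that the chain applies to $x+v/\gamma$. The hypothesis says only that this step size is at most $1/L$, and it allows every friction.

\subsubsection{Result with Logarithmic Dependence on $\kappa$}
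\begin{theorem}\label{t:field}
Under (A1) and (A2), Algorithm 2 of Section \ref{s:field} outputs a point whose law is within $W_2$ distance $\varepsilon$ of $p_x^*$. On every run, the number of gradient queries is at most
\[
C\,d\,\cR^2\log^{10}(d+\kappa+\cR)+C\,d\log(2+\kappa\sqrt m\,\cD).
\]
\end{theorem}

\begin{remark}
Take $\varepsilon=\sqrt{d/m}$, so that the bound is $\Ot(d)$. Any sampler with this accuracy returns a point within $O(\sqrt{d/m})$ of $x^*$ with probability $0.9$. For quadratic $f$ and $\sqrt m\,\cD=\mathrm{poly}(d)$, it therefore solves a linear system to inverse-polynomial accuracy. Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw} showed that this takes $d/\mathrm{polylog}(d)$ gradient queries already for $\kappa=O(d^2)$, even for randomized algorithms.
\end{remark}

\section{Smoothing by the Continuous-Time Process}\label{s:cont}
In Sections \ref{s:cont}--\ref{s:main} and Appendix \ref{a:tv} we multiply $x$ and $v$ by $\sqrt L$. Then $u=1$, $\gamma=2$, and $H=\nabla^2f$ satisfies $\kappa^{-1}I\preceq H\preceq I$. We write $g=\nabla f$.

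We may assume that $f$ is smooth and that its derivatives of order at least two are bounded. Indeed, convolution with a narrow Gaussian achieves this and preserves the Hessian bounds. As its width tends to zero, $d_*$ converges and the laws $p^{(n)}$ and $p^*$ converge in $W_2$. Our bounds pass to the limit, since KL divergence is lower semicontinuous.

Let $P_t$ be the semigroup of \eqref{e:sde}, with generator
\[
\cL=v\cdot\nabla_x-(2v+g)\cdot\nabla_v+2\Delta_v .
\]
Both preserve the class of smooth functions whose derivatives grow at most polynomially, and we work in this class. Norms and inner products of functions are taken in $L^2(p^*)$. Integration by parts gives
\begin{equation}\label{e:form}
\ip{\psi}{\cL\varphi}=\ip{\nabla_v\psi}{\nabla_x\varphi}-\ip{\nabla_x\psi}{\nabla_v\varphi}-2\ip{\nabla_v\psi}{\nabla_v\varphi}.
\end{equation}
The constant in the next estimate depends on neither $d$ nor $\kappa$.

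\begin{theorem}\label{t:smooth}
For $t\ge1$ we have $\|\cL^2P_t\varphi\|\le C\|\varphi\|/t^2$.
\end{theorem}

We use it through the following corollary. Let $\chi(t)=(k+1)\delta-t$ for $t\in[k\delta,(k+1)\delta)$, and put
\[
\sigma=\delta\sqrt{d_*}.
\]
Since $\cL g=Hv$ and $H^2\preceq H$, we have $\|\cL g\|^2\le d_*=\|g\|^2$.

\begin{corollary}\label{c:corr}
If $T$ is a multiple of $\delta$, then $h_T=\int_0^T\chi(t)P_t\cL g\,dt$ satisfies $\|h_T\|\le C\sigma$.
\end{corollary}
\begin{proof}
Write $\chi=\delta/2+\psi'$, where $\psi$ is $\delta$-periodic and $\psi(t)=t(\delta-t)/2$ on $[0,\delta]$. Let $t_0=\min\{T,\delta\lceil1/\delta\rceil\}$. Since $\psi$ vanishes at multiples of $\delta$, integration by parts on $[t_0,T]$ gives
\[
h_T=\frac\delta2(P_Tg-g)+\int_0^{t_0}\psi'(t)P_t\cL g\,dt-\int_{t_0}^T\psi(t)\cL^2P_tg\,dt .
\]
Each of the first two terms has norm at most $\sigma$, because $P_t$ is a contraction. By Theorem \ref{t:smooth}, the third has norm at most $C\delta^2\|g\|\int_1^\infty t^{-2}dt$.
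\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
Let $p=\nabla_xP_t\varphi$ and $q=\nabla_vP_t\varphi$. Then
\[
\partial_tp=\cL p-Hq,\qquad \partial_tq=\cL q+p-2q .
\]
By \eqref{e:form}, $\ip{\psi}{\cL\psi}=-2\|\nabla_v\psi\|^2$. This has two consequences. First, $\int_0^\infty\|q\|^2dt\le\|\varphi\|^2/4$. Second, when we differentiate a sum of squared norms of linear combinations of $p$ and $q$, the terms containing $\cL$ are nonpositive and may be dropped.

\textbf{Step 1: short times.} For $t\le1$, using $0\preceq H\preceq I$,
\[
\frac d{dt}\Big(t\|tp-2q\|^2+t\|q\|^2\Big)\le-t^2\|p\|^2+12t\|p\|\|q\|+5\|q\|^2\le41\|q\|^2 .
\]
Integrating gives $\|p\|+\|q\|\le C\|\varphi\|$ at time $1/8$.

\textbf{Step 2: long times.} Let $w=p-2q$, so that $\partial_tw=\cL w-Hq-2w$. The quantity $E_t=\|p\|^2+\|w\|^2$ satisfies
\[
\dot E_t\le-4\ip{q}{Hq}-4\ip{w}{Hq}-4\|w\|^2\le\ip{w}{Hw}-4\|w\|^2\le-3\|w\|^2 .
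\]
So $E_t$ is nonincreasing. Since $E_t\le3\|w\|^2+8\|q\|^2$, we obtain
\[
(t-\tfrac18)E_t\le\int_{1/8}^tE_s\,ds\le E_{1/8}+2\|\varphi\|^2 .
\]
Hence $\|\nabla P_t\varphi\|\le C\|\varphi\|/\sqrt t$ for $t\ge1/4$.

\textbf{Step 3: duality.} The adjoint $P_t^*$ is the conjugate of $P_t$ by the map $v\mapsto-v$, so it satisfies the same bound. For $t\ge1/2$, \eqref{e:form} gives
\[
|\ip{\psi}{\cL P_t\varphi}|=|\ip{P^*_{t/2}\psi}{\cL P_{t/2}\varphi}|\le C\|\psi\|\|\varphi\|/t .
\]
Finally, $\cL^2P_t=(\cL P_{t/2})^2$.
\end{proof}

\section{Discretization Analysis}\label{s:disc}
We measure differences in phase space by $N(\xi,\eta)=|\xi|^2+|\xi+\eta|^2$. For a constant force $F$, let $\Phi(\xi_0,\eta_0;F)$ be the solution at time $\delta$ of
\begin{equation}\label{e:ode}
\dot\xi=\eta,\qquad\dot\eta=-2\eta-F .
\end{equation}
The next lemma shows that a step contracts even if the force is evaluated at a displaced position. The cost of the displacement carries no factor of $\kappa$.

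\begin{lemma}\label{l:step}
Let $\delta\le1/2$, $0\le\mu\le1$ and $D=\xi_0+U$. Suppose that $\ip FD\ge\max\{\frac89|F|^2,\mu|D|^2\}$. Then
\[
N(\Phi(\xi_0,\eta_0;F))\le(1-\mu\delta/64)N(\xi_0,\eta_0)+19\delta|U|^2 .
\]
\end{lemma}
\begin{proof}
Along \eqref{e:ode} we have $\dot N=-2|\eta|^2-2\ip{\xi+\eta}F$ and $|\xi_t-\xi_0|\le\int_0^\delta|\eta|$. Therefore
\begin{align*}
N_\delta-N_0&\le-2\int_0^\delta|\eta|^2+3|F|\int_0^\delta|\eta|-2\delta\ip{\xi_0}F\\
&\overset{(i)}\le-\frac12\int_0^\delta|\eta|^2+\frac{14}9\delta|F|^2-2\delta\ip FD+18\delta|U|^2\\
&\overset{(ii)}\le-\frac12\int_0^\delta|\eta|^2-\frac\delta4\ip FD+18\delta|U|^2\\
&\overset{(iii)}\le-\frac\delta{32}|\eta_0|^2-\frac\delta8\ip FD+18\delta|U|^2 .
\end{align*}
Here $(i)$ uses $3|F||\eta|\le\frac32|F|^2+\frac32|\eta|^2$ and $2|U||F|\le\frac1{18}|F|^2+18|U|^2$. Step $(ii)$ uses the hypothesis. Step $(iii)$ uses it again, together with the bound $|\eta_0|^2\le16|\eta_t|^2+2|F|^2$, which follows from $\eta_0=e^{2t}\eta_t+\frac12(e^{2t}-1)F$. To finish, use $\ip FD\ge\mu(\frac12|\xi_0|^2-|U|^2)$ and $N_0\le3|\xi_0|^2+2|\eta_0|^2$.
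\end{proof}

Let $(X_t,V_t)$ be a stationary solution of \eqref{e:sde}. We drive the chain by the same Brownian motion, couple the initial points optimally, and denote the joint filtration by $\mathcal F_t$. Put $D_k=x_{k\delta}-X_{k\delta}$. For use in Appendix \ref{a:tv}, we allow the chain to replace $g(x_{k\delta})$ by $g(x_{k\delta})+\theta_kD_k$, with deterministic gains $\theta_k\in[0,1/8]$. Algorithm 1 is the case $\theta_k=0$.

\begin{theorem}\label{t:disc}
For every $n$ there are random vectors $\Delta_0,\dots,\Delta_n$ and numbers $b_k\ge0$ with the following properties.
\begin{itemize}
\item[(a)] $\|\Delta_k-(x_{k\delta}-X_{k\delta},\,v_{k\delta}-V_{k\delta})\|\le C\sigma$.
\item[(b)] The sum of any $\lceil1/\delta\rceil$ or fewer consecutive $b_k$ is at most $C\sigma^2$.
\item[(c)] $\E N(\Delta_{k+1})\le(1-\mu_k\delta/64)\,\E N(\Delta_k)+b_k$, where $\mu_k=\max\{\theta_k,1/\kappa\}$.
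\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: the accumulated error.} Define
\[
e_t=g(X_t)-g(X_{\delta\lfloor t/\delta\rfloor}),\qquad S_t=\int_0^te_s\,ds,\qquad A_t=\int_0^te^{-2(t-s)}e_s\,ds .
\]
We have $\frac d{dt}g(X_t)=\cL g(X_t,V_t)$. By stationarity, $\|e_t\|\le\sigma$, and hence $\|A_t\|\le\sigma/2$. Moreover, $S_{k\delta}=\int_0^{k\delta}\chi(t)\,\cL g(X_t,V_t)\,dt$. By the Markov property,
\[
Y_k:=\E[S_{n\delta}-S_{k\delta}\mid\mathcal F_{k\delta}]=h_{(n-k)\delta}(X_{k\delta},V_{k\delta}),
\]
so $\|Y_k\|\le C\sigma$ by Corollary \ref{c:corr}.

The sequence $M_k=S_{k\delta}+Y_k=\E[S_{n\delta}\mid\mathcal F_{k\delta}]$ is a martingale. For $0\le l-k\le\lceil1/\delta\rceil$, orthogonality of its increments gives
\begin{equation}\label{e:block}
\sum_{j=k}^{l-1}\|M_{j+1}-M_j\|^2=\|S_{l\delta}-S_{k\delta}+Y_l-Y_k\|^2\le C\sigma^2 .
\end{equation}

\textbf{Step 2: a corrected difference.} Let $(\xi,\eta)=(x-X,v-V)$ and
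\[
F_k=g(x_{k\delta})-g(X_{k\delta})+\theta_kD_k .
\]
During step $k$ we have $\dot\xi=\eta$ and $\dot\eta=-2\eta-F_k+e$. Since $\dot A=e-2A$, the pair $(\xi-(S-A)/2,\ \eta-A)$ solves \eqref{e:ode} with force $F_k$. Add $M_k/2$ to its first component at time $k\delta$, and set
\[
\Delta_k=\big(\xi_{k\delta}-U_k,\ \eta_{k\delta}-A_{k\delta}\big),\qquad U_k=-\tfrac12(Y_k+A_{k\delta}).
\]
Then (a) holds by Step 1. Equation \eqref{e:ode} is invariant under shifts of $\xi$, so
\[
\Delta_{k+1}=\Phi(\Delta_k;F_k)+\tfrac12(M_{k+1}-M_k,\ 0).
\]

\textbf{Step 3: the recursion.} The first term on the right is $\mathcal F_{k\delta}$-measurable and the second has conditional mean zero, so the cross term in $\E N(\Delta_{k+1})$ vanishes. Also, $F_k$ is the product of $D_k$ with a symmetric matrix whose spectrum lies in $[\mu_k,9/8]$. Lemma \ref{l:step} therefore gives (c) with
\[
b_k=19\delta\|U_k\|^2+\tfrac12\|M_{k+1}-M_k\|^2 .
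\]
Property (b) follows from \eqref{e:block} and $\|U_k\|\le C\sigma$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:main}
Apply Theorem \ref{t:disc} with $\theta_k=0$. Iterate (c), grouping the $b_k$ into blocks of $\lceil1/\delta\rceil$ indices counted backward from $n$. This gives
\[
\E N(\Delta_n)\le e^{-n\delta/(64\kappa)}\E N(\Delta_0)+C\sigma^2\sum_{j\ge0}e^{-j/(64\kappa)}\le e^{-n\delta/(64\kappa)}\E N(\Delta_0)+C\kappa\sigma^2 .
\]
The quadratic form $N$ has eigenvalues $(3\pm\sqrt5)/2$, whose ratio is less than $9$. Taking square roots and using (a) at $k=0$ and $k=n$, we obtain
\[
W_2(p^{(n)},p^*)\le3e^{-n\delta/(128\kappa)}W_2(p^{(0)},p^*)+C\delta\sqrt{\kappa d_*}.
\]
Dividing by $\sqrt L$ restores the original units. The step count follows from the initial bound $W_2^2(p^{(0)},p^*)\le3(d/m+\cD^2)$ of \cite[Appendix B]{ccbj}. \qed

\section{Proof of Theorem \ref{t:field}}\label{s:field}
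This section is independent of Sections \ref{s:cont}--\ref{s:main} and has its own notation. Rescale so that $m=1$. By Lemma \ref{l:cog}, $O(d\log(2+\kappa\cD))$ queries find a point where $|\nabla f|\le1$, and we move the origin there. Then $V=f-|x|^2/2$ satisfies $0\preceq\nabla^2V\preceq\kappa I$ and $|\nabla V(0)|\le1$.

\subsection{Algorithm}
For a large universal constant $C_0$, set
\[
r=\lceil C_0\log(d+\kappa+\cR)\rceil,\qquad\ell=2\pi r^2,\qquad M=\lceil C_0r^{5/2}\cR\rceil .
\]
Let $K=(1-\Delta)^r$, where $\Delta$ is the Laplacian on $\R^2$. Let $R$ and $Q$ be the radial functions with Fourier transforms
\[
\hat R(p)=(1+|p|^2)^{-r},\qquad\hat Q(p)=4\pi r(1+|p|^2)^{-r-1}.
\]
Thus $K^{-1}$ is convolution with $R$, which we also denote by $R$. Integrating $\hat Q$ and differentiating $\hat R$ give
\begin{equation}\label{e:ps}
Q(0)=1,\qquad\nabla Q(z)=-2\pi zR(z).
\end{equation}

On the torus $\T=(\R/\ell\mathbb Z)^2$, put $\|\phi\|_K^2=\int_\T\ip{\phi}{K\phi}$. This norm dominates the $L^2(\T)$ norm. Let $\cH$ be the space of $\R^d$-valued trigonometric polynomials with frequencies in $\Lambda=r^{-2}\mathbb Z^2\cap[-1,1]^2$. Its dimension is $(2r^2+1)^2d$. Let $\zeta$ be the centered Gaussian element of $\cH$ with
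\[
\E\,\zeta(z)\zeta(z')^\top=\tilde Q(z-z')I,\qquad\tilde Q(z)=\ell^{-2}\sum_{p\in\Lambda}\hat Q(p)e^{ip\cdot z}.
\]
Put $\rho=\|\zeta\|_K+\ell$. Since $\E\|\zeta\|_K^2\le4\pi rd|\Lambda|$, we have $\E\rho^2\le Crd\ell^2$.

Let $\mathcal Z$ be the regular $4M\times4M$ grid on $\T$, and define
\[
\cE(\phi)=\frac12\|\phi-\zeta\|_K^2+\int_\T V(\phi),\qquad
\hat\cE(\phi)=\frac12\|\phi-\zeta\|_K^2+\frac{\ell^2}{|\mathcal Z|}\sum_{z\in\mathcal Z}V(\phi(z)).
\]
Finally, let $S$ be convolution on $\T$ with the probability density proportional to $j(z_1/r^2)j(z_2/r^2)$, where $j(t)=(\sin(Mt/2)/\sin(t/2))^4$ is Jackson's kernel.

\begin{quote}
\textbf{Algorithm 2.}
\begin{enumerate}
\item Draw $\zeta$.
\item By Lemma \ref{l:cog}, find $\tilde\phi\in\cH$ with $\|\tilde\phi-\hat\phi\|_K\le2^{-r}\rho$, where $\hat\phi$ minimizes $\hat\cE$ over $\cH$.
\item Draw $z$ uniformly from $\T$ and return $(S\tilde\phi)(z)$.
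\end{enumerate}
\end{quote}

\subsection{The Continuum Field}
Let $\phi$ be the minimizer of $\cE$ over the Sobolev space $H^r(\T;\R^d)$. Viewed as a periodic function on $\R^2$, it is the unique continuous periodic solution of
\begin{equation}\label{e:el}
\phi+R*\nabla V(\phi)=\zeta .
\end{equation}
By stationarity of $\zeta$, the law of $\phi(z)$ does not depend on $z$.

\begin{theorem}\label{t:cont}
We have $W_2(\mathrm{law}\,\phi(0),p_x^*)\le\sqrt d\,(\kappa r)^C2^{-r/2}$.
\end{theorem}
\begin{proof}
\textbf{Step 1: linearization.} Let $W(z)=\nabla^2V(\phi(z))$, and let $\cG=(K+W)^{-1}$ on the whole plane. By Lemma \ref{l:ct}, the kernels of $\cG$ and $R$ decay exponentially. The resolvent identities $\cG=R-\cG WR=R-RW\cG$ then show that $T=I-\cG W$ inverts $I+RW$ on functions of polynomial growth. On bounded functions its norm is at most $C\kappa r^2$.

Write $\zeta$ as a linear function of a standard Gaussian vector $\xi$, using sines and cosines. The implicit function theorem, applied to \eqref{e:el} in $C(\T)$, shows that $\phi$ is a $C^1$ function of $\xi$ with bounded derivative. A perturbation $h$ of $\zeta$ perturbs $\phi$ by $Th$. Differentiating \eqref{e:el} in $z$ gives $\partial_i\phi=T\partial_i\zeta$.

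Let $\Gamma(z)=\cG(z,0)$, and define the matrix-valued measure $\nu=I\delta_0-W\Gamma\,dz$. Then
\begin{equation}\label{e:nu}
(Th)(0)=\int\nu(dz)^\top h(z),\qquad\Gamma=R*\nu .
\end{equation}

\textbf{Step 2: a Stein identity.} Let $J(z)=zQ(z)/(2\pi|z|^2)$. By \eqref{e:ps}, $\operatorname{div}J=\delta_0-R$. Combining this with \eqref{e:el} gives
\begin{equation}\label{e:force}
\nabla f(\phi(0))=\zeta(0)-\sum_{i=1}^2\int J_i\,WT\partial_i\zeta\,dz .
\end{equation}
The field $\partial_i\zeta$ has coefficient vector $\Omega_i\xi$, where $\Omega_i$ is an antisymmetric matrix. So the $i$th integral in \eqref{e:force} is the derivative of $\xi\mapsto\int J_i\nabla V(\phi)\,dz$ in the direction $\Omega_i\xi$.

For scalar $C^1$ functions $a,b$ with bounded gradients and an antisymmetric $\Omega$, Gaussian integration by parts gives
\[
\E[a\,\ip{\nabla b}{\Omega\xi}]=\E\ip{\nabla b}{\Omega\nabla a}.
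\]
For smooth $b$ this holds because $\operatorname{tr}(\Omega\nabla^2b)=0$, and the general case follows by mollification.

Multiply \eqref{e:force} by $A(\phi(0))$, where $A\in C_c^\infty(\R^d)$, and integrate by parts in each term. We obtain
\begin{equation}\label{e:stein}
\E[A(\phi(0))\nabla f(\phi(0))]=\E[\tau\,\nabla A(\phi(0))],
\end{equation}
where, with $\E'$ denoting the average over an independent copy $\zeta'$ of $\zeta$,
\[
\tau=\E'\Big[\Big(\zeta'(0)-\sum_i\int J_iWT\partial_i\zeta'\Big)\,(T\zeta')(0)^\top\Big].
\]
By \eqref{e:nu}, $\tau=\tau[\tilde Q]$, where
\[
\tau[q]=(q*\nu)(0)-\sum_i\int J_i\,WT(\partial_iq*\nu)\,dz .
\]

\textbf{Step 3: an exact cancellation.} From $\Gamma=R*\nu$ we get $z_i\Gamma=(z_iR)*\nu+R*(z_i\nu)$. Also $z_i\nu=-Wz_i\Gamma\,dz$. Together with \eqref{e:ps}, these give
\[
(I+RW)(z_i\Gamma)=(z_iR)*\nu=-\frac1{2\pi}\,\partial_iQ*\nu .
\]
Thus $T(\partial_iQ*\nu)=-2\pi z_i\Gamma$. Since $2\pi J\cdot z=Q$,
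\[
\tau[Q]=I-\int QW\Gamma\,dz+\int QW\Gamma\,dz=I .
\]

\textbf{Step 4: from $Q$ to $\tilde Q$.} We claim that
\begin{equation}\label{e:qq}
|\tilde Q-Q|(z)+|\nabla\tilde Q-\nabla Q|(z)\le r^C2^{-r}e^{|z|/(4r)}.
\end{equation}
By Poisson summation, $\tilde Q$ is the periodization $\sum_{k\in\mathbb Z^2}Q(\cdot+\ell k)$ with the frequencies outside $\Lambda$ removed. These frequencies have $|p|>1$, so they contribute $O(r2^{-r})$ to the function and to its gradient. For $|z|\le\ell/2$, the terms with $k\ne0$ contribute $O(re^{-\ell/(4r)})$, by Lemma \ref{l:ct}. For $|z|>\ell/2$, the left side of \eqref{e:qq} is $O(r)$ and $e^{|z|/(4r)}\ge2^r$. This proves the claim.

Consider the norm $\sup_ze^{-|z|/(4r)}|h(z)|$. By Lemma \ref{l:ct}, each of the following operations is bounded by $(\kappa r)^C$ in this norm: convolution with $\nu$, the operators $T$ and $W$, and integration against $J_i$. Hence
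\[
|\tau-I|=|\tau[\tilde Q-Q]|\le(\kappa r)^C2^{-r}.
\]
The theorem now follows from \eqref{e:stein} and Lemma \ref{l:stein}.
\end{proof}

\subsection{Discretization Analysis}
The grid size must not depend polynomially on $\kappa$. We therefore compare the two energies through convexity alone.

\begin{lemma}\label{l:grid}
For every $\zeta$ we have $\|S\hat\phi-\phi\|_{L^2(\T)}\le C(\kappa^22^{-r}+r^2/M)\rho$.
\end{lemma}
\begin{proof}
Let $\phi_\Lambda$ minimize $\cE$ over $\cH$. Each of $\phi$, $\phi_\Lambda$ and $\hat\phi$ has $K$-norm at most $\rho$. To see this, test its optimality condition against the minimizer itself and use $\ip{\nabla V(x)}x\ge\ip{\nabla V(0)}x$.

\textbf{Step 1: high frequencies.} Let $\Pi$ be the projection onto $\cH$. By \eqref{e:el},
\[
\|\phi-\Pi\phi\|_{L^2}\le2^{-r}\|\nabla V(\phi)\|_{L^2}\le2\kappa2^{-r}\rho .
\]
In the $K$-inner product, the gradient of $\cE|_\cH$ at $\Pi\phi$ is $R\,\Pi(\nabla V(\Pi\phi)-\nabla V(\phi))$. Its $K$-norm is at most $\kappa\|\phi-\Pi\phi\|_{L^2}$. Since $\cE$ is $1$-strongly convex, it follows that $\|\phi-\phi_\Lambda\|_{L^2}\le4\kappa^22^{-r}\rho$.

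\textbf{Step 2: the grid.} Jackson's kernel is even, nonnegative and of degree $2M-2$. Normalized on $[-\pi,\pi]$, it has second moment $O(M^{-2})$. So $S$ is a contraction of $(\cH,\|\cdot\|_K)$, and $s:=\|I-S\|_{\cH\to\cH}\le Cr^4/M^2$.

The grid integrates exactly every trigonometric polynomial of degree less than $4M$ in each variable, and $M\ge r^2$. For $\psi\in\cH$, the convolution defining $S\psi(z)$ can therefore be computed either over $\T$ or over $\mathcal Z$. In both cases the weights are nonnegative and have total mass one. Jensen's inequality gives
\[
\frac1{\ell^2}\int_\T V(S\psi)\le\frac1{|\mathcal Z|}\sum_{\mathcal Z}V(\psi),\qquad
\frac1{|\mathcal Z|}\sum_{\mathcal Z}V(S\psi)\le\frac1{\ell^2}\int_\T V(\psi).
\]
If $\|\psi\|_K\le\rho$, then also $\frac12\|S\psi-\zeta\|_K^2\le\frac12\|\psi-\zeta\|_K^2+s\rho^2$. Consequently
\[
\cE(S\hat\phi)\le\hat\cE(\hat\phi)+s\rho^2\le\hat\cE(S\phi_\Lambda)+s\rho^2\le\cE(\phi_\Lambda)+2s\rho^2 .
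\]
Strong convexity gives $\|S\hat\phi-\phi_\Lambda\|_K\le2\sqrt s\,\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:field}]
Couple the output $(S\tilde\phi)(z)$ with $\phi(z)$. By Lemma \ref{l:grid} and Theorem \ref{t:cont}, the Wasserstein error is at most
\[
C\sqrt{rd}\,\big(\kappa^22^{-r}+r^2/M\big)+\sqrt d\,(\kappa r)^C2^{-r/2}.
\]
This is at most $\sqrt d/\cR\le\varepsilon$ when $C_0$ is large.

The grid integrates $|\psi|^2$ exactly for $\psi\in\cH$. Hence $\hat\cE$ is $1$-strongly convex and $(1+\kappa)$-smooth on $(\cH,\|\cdot\|_K)$, and its minimizer has norm at most $\rho$. By Lemma \ref{l:cog}, Step 2 of the algorithm evaluates $O(r^5d)$ gradients of $\hat\cE$. Each of these costs $16M^2=O(r^5\cR^2)$ gradients of $f$.
\end{proof}

\section{Conclusion}
Underdamped Langevin MCMC needs $\Ot(\kappa\cR)$ steps, and in the range covered by Theorem \ref{t:lower} no choice of friction improves this. The same sampling problem can be solved with $\Ot(d\,\cR^2)$ gradients.

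Our upper bound is for the tuning of \cite{ccbj}. We do not know whether the rate $\kappa\cR$ is attained at much smaller frictions, where synchronous coupling no longer contracts. It would also be interesting to extend the lower bound to $\cR\ll\kappa$, and to decide whether a nearly linear number of gradients suffices at high accuracy.

\appendix
\section{Analysis in Total Variation}\label{a:tv}
We use the units and the coupling of Section \ref{s:disc}, and write $w_0=W_2(p^{(0)},p^*)$. We shall add an adapted force $a_t$ to the velocity equation of Algorithm 1 so that $(x_T,v_T)=(X_T,V_T)$. The forced chain is Algorithm 1 driven by $B+\frac12\int a\,dt$, and its final law is $p^*$. Girsanov's theorem and the data processing inequality then give
\begin{equation}\label{e:girsanov}
\KL(p^*\,\|\,p^{(n)})\le\frac18\,\E\int_0^T|a_t|^2dt .
\end{equation}

Let $\tau_k=T-k\delta$, and let $n'$ be the last index with $\tau_{n'}\ge1024$. During step $k<n'$, take $a_t=-\theta_kD_k$ with $\theta_k=128/\tau_k\le1/8$. Then $1-\theta_k\delta/64\le(\tau_{k+1}/\tau_k)^2$. For $k\le n'$, Theorem \ref{t:disc} gives
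\[
\frac{\E N(\Delta_k)}{\tau_k^2}\le\frac{\E N(\Delta_0)}{T^2}+\sum_{j<k}\frac{b_j}{\tau_{j+1}^2}\le C\Big(\frac{w_0^2}{T^2}+\frac{\sigma^2}{\tau_k}\Big).
\]
Hence $\sum_{k<n'}\delta\theta_k^2\|D_k\|^2\le C(w_0^2/T+\sigma^2\log T)$. Moreover, at time $n'\delta$ the two processes differ by at most $C(w_0/T+\sigma)$ in $L^2$.

The remaining interval has length between $1024$ and $1025$. On it, set $x_t=X_t+\xi_t$, where $\xi$ is the cubic polynomial such that $(\xi,\dot\xi)$ equals the current difference at time $n'\delta$ and vanishes at time $T$. This corresponds to the force
\[
a_t=\ddot\xi_t+2\dot\xi_t+g(x_{\delta\lfloor t/\delta\rfloor})-g(X_t).
\]
Since $g$ is $1$-Lipschitz and $\|e_t\|\le\sigma$, we have $\|a_t\|\le C(w_0/T+\sigma)$. Inserting both estimates into \eqref{e:girsanov} proves the KL bound.

For the last claim, take $\delta=\min\{1/2,\ c\varepsilon/\sqrt{d_*\log2\kappa}\}$ with a small constant $c$. By Theorem \ref{t:main}, $\Ot(\kappa/\delta)$ steps bring the Wasserstein distance below $Cc\varepsilon/\sqrt m$ in the original units. Apply the KL bound to $\lceil1025\kappa/\delta\rceil$ further steps, and use Pinsker's inequality. \qed

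\section{Proof of the Lower Bound}\label{a:lower}
The chain slightly overheats the stiff directions. We construct $f$ so that this excess heat displaces a soft direction.

Rescale space and time so that $m=u=1$. This does not change $\beta=uL\delta/\gamma$, so $\beta=\kappa\delta/\gamma\le1$.

\textbf{Step 1: the potential.} Write $x=(x_1,y)$ with $y\in\R^k$, where $k=d-1$. Put
\[
\lambda=\kappa/2,\qquad s=x_1/\sqrt k,\qquad r=\sqrt{\lambda/k}\,|y| .
\]
Fix a smooth function $\psi$ supported in $[-1,1]\times[1/2,2]$ and equal to $s(r-1)$ near $(0,1)$. For a small universal constant $\eta$, define
\[
f(x)=kF(s,r),\qquad F(s,r)=s^2+r^2/2+\eta\psi(s,r).
\]
In the coordinates $(x_1,\sqrt\lambda y)$, the Hessian of $f$ is $\mathrm{diag}(2,I)+O(\eta)$. So $I\preceq\nabla^2f\preceq\kappa I$, and $x^*=0$. We assume $\kappa\ge\eta^{-2}$ and take $x^{(0)}=(\sqrt d,0)$. The gradient $g=\nabla f$ satisfies
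\begin{equation}\label{e:gg}
g_1=2x_1+O(\eta\sqrt k),\qquad g_y=\lambda y+O(\eta\sqrt{\lambda k}).
\end{equation}

Under $p_x^*$, the pair $\omega=(s,r)$ has potential $P=kF-(k-1)\log r$. This potential is $k/2$-strongly convex, and $|\nabla P(\omega_0)|=1$ at $\omega_0=(0,1)$. Integration by parts gives $\E\ip{\nabla P(\omega)}{\omega-\omega_0}=2$, and hence
\begin{equation}\label{e:conc}
\E_{p^*}\big[s^2+(r-1)^2\big]\le C/k .
\end{equation}

\textbf{Step 2: long-run averages.} Suppose that all iterates from the $n$th on are $\varepsilon$-accurate. Then the second moments of $x$ and $g$ stay bounded. So do those of $v$, because the friction is positive. Let $\bar\E$ denote the Ces\`aro limit of expectations over the iterates, along a subsequence on which all the averages used below converge.

For a block $I$ of coordinates, put
\[
e_I=\bar\E\ip{x_I}{g_I}-|I|,\qquad G_I=\bar\E|g_I|^2 .
\]
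We omit the subscript when $I$ contains all coordinates. By \eqref{e:gg}, \eqref{e:conc} and the bound $\sqrt\lambda\,\varepsilon\le\eta\sqrt d$,
\begin{equation}\label{e:rough}
e_y=O(\eta)k,\qquad G_y=(1+O(\eta))\lambda k,\qquad G=(1+O(\eta))\lambda k .
\end{equation}

Put $a=e^{-\gamma\delta}$, $b=(1-a)/\gamma$ and $c=(\delta-b)/\gamma$. Then $a\delta\le b\le1/\gamma$ and $b\delta/2\le c\le b\delta$. With $w=x+v/\gamma$, one step reads
\[
x'=x+bv-cg+\text{noise},\qquad v'=av-bg+\text{noise},\qquad w'=w-(\delta/\gamma)g+\text{noise}.
\]
The noises are centered and independent of $(x,v)$. Their variances per coordinate are $2c-b^2$, $1-a^2$ and $2\delta/\gamma$, respectively. The averaged increments of $w$, $|w_I|^2$, $|v_I|^2$ and $f$ all vanish. This gives $\bar\E g=0$ and
\begin{align}
\bar\E\ip{v_I}{g_I}&=\delta G_I/2-\gamma e_I,\label{e:i1}\\
(1-a^2)\big(\bar\E|v_I|^2-|I|\big)&=b(b-a\delta)G_I+2a(1-a)e_I,\label{e:i2}\\
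\bar\E\big[f(x')-f(x)-\ip g{x'-x}\big]&=(c-b\delta/2)G+b\gamma e .\label{e:i3}
\end{align}

\textbf{Step 3: the excess $e$ is large.} By \eqref{e:i2}, $\bar\E|v_y|^2\ge k-|e_y|$. Expanding the square and using \eqref{e:i1},
\[
\bar\E|y'-y|^2\ge2ck-4c|e_y|-c(b\delta-c)G_y\ge\big(\tfrac74-O(\eta)\big)ck .
\]
The last inequality uses \eqref{e:rough} and $\lambda(b\delta-c)\le\lambda\delta/(2\gamma)\le1/4$. The left side of \eqref{e:i3} is at least $(1-O(\eta))\frac\lambda2\bar\E|y'-y|^2$. Therefore, for small $\eta$,
\[
b\gamma e\ge\lambda k\big(b\delta/2-c/8-O(\eta)c\big)\ge\lambda kb\delta/4 .
\]
That is, $e\ge\beta k/8$.

\textbf{Step 4: accuracy forces $e$ to be small.} From now on $\eta$ is fixed and absorbed into $C$. Let
\[
\Psi(x)=\ip xg-\frac{2\sqrt k}\eta\,g_1=k\,\Xi(s,r),\qquad\Xi=sF_s+rF_r-\frac2\eta F_s .
\]
Then $\E_{p^*}\Psi=d$ and $\bar\E\Psi=d+e$. The coefficient of $g_1$ is chosen so that $\Xi_r(0,1)=0$. The second derivatives of $\Xi$ are bounded, so \eqref{e:conc} gives
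\[
\E_{p^*}|\nabla\Psi|^2=k\,\E_{p^*}\big[\Xi_s^2+\lambda\Xi_r^2\big]\le C(k+\kappa)\le Cd .
\]
Also $|\nabla^2\Psi|\le C\kappa$ everywhere. A Taylor expansion along an optimal coupling gives
\[
e\le C(\sqrt d\,\varepsilon+\kappa\varepsilon^2)\le C\sqrt d\,\varepsilon .
\]
Together with Step 3, this shows that $\beta\le C\varepsilon/\sqrt d$.

\textbf{Step 5: slow relaxation.} As long as $|\E x_1|\le2\sqrt d$, \eqref{e:gg} gives $|\E g_1|\le5\sqrt d$. The mean velocity starts at zero, so $|\E v_1|\le5\sqrt d/\gamma$ throughout this period. Hence $\E x_1\ge\sqrt d/2$ during the first $\gamma/(10\delta)$ steps. On the other hand, $|\E_{p^*}x_1|\le C$ by \eqref{e:conc}. None of these iterates is $\varepsilon$-accurate, and so
\[
n\ge\frac{\gamma}{10\delta}=\frac{\kappa}{10\beta}\ge\frac{\kappa\sqrt d}{C\varepsilon}.
\]
This proves Theorem \ref{t:lower}. \qed

\section{Technical Results}
The first lemma is the classical center-of-gravity method of Levin and Newman. It counts queries only.

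\begin{lemma}\label{l:cog}
Let $F$ be $1$-strongly convex and $\kappa$-smooth on $\R^k$, with minimizer within distance $\rho$ of a given point. Then $O(k\log(2+\kappa\rho/\eta))$ gradient queries find a point where $|\nabla F|\le\eta$. This point is within $\eta$ of the minimizer.
\end{lemma}
\begin{proof}
Start with the ball of radius $\rho+\eta/\kappa$. Query the centroid $x$ of the current body, and stop if $|\nabla F(x)|\le\eta$. Otherwise keep the part where $\ip{\nabla F(x)}{\cdot-x}\le0$. In that case $F(x)-\min F>\eta^2/(2\kappa)$, so the ball of radius $\eta/\kappa$ around the minimizer is kept. By Gr\"unbaum's inequality, each cut multiplies the volume by at most $1-1/e$.
\end{proof}

The next lemma uses the argument of Combes and Thomas \cite{ct}. Its decay rate does not depend on the size of $W$.

\begin{lemma}\label{l:ct}
Let $r\ge2$, and let $W$ be a bounded measurable field of positive semidefinite matrices on $\R^2$. The kernel of $\cG=(K+W)^{-1}$ satisfies $|\cG(z,z')|\le4e^{-|z-z'|/(2r)}$. Moreover, $|Q(z)|+|\nabla Q(z)|\le Cre^{-|z|/(2r)}$.
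\end{lemma}
\begin{proof}
For $\theta\in\R^2$ with $|\theta|<1/(2r)$, the operator $K_\theta=e^{\theta\cdot z}Ke^{-\theta\cdot z}$ has symbol
\[
(1+|p|^2-|\theta|^2+2i\,\theta\cdot p)^r .
\]
Its argument is at most $r|\theta|/(1-|\theta|^2)<1$ in absolute value. Its modulus is at least $(1-|\theta|^2)^r(1+|p|^2)^r$. So its real part is at least $\frac14(1+|p|^2)^r$. By the Lax--Milgram theorem, $K_\theta+W\colon H^r\to H^{-r}$ has an inverse of norm at most $4$.

Adding an imaginary part to $\theta$ conjugates this operator by a modulation, so the inverse is analytic on $\{|\operatorname{Re}\theta|<1/(2r)\}$. Its kernel equals $e^{\theta\cdot(z-z')}\cG(z,z')$ for imaginary $\theta$, and hence for all $\theta$ in this region. Point masses have $H^{-r}$ norm at most $1$, so for real $\theta$ this kernel is bounded by $4$. Optimizing over $\theta$ gives the first claim. The second follows from the same modulus bound, by shifting the contour in the Fourier inversion formula.
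\end{proof}

\begin{lemma}\label{l:stein}
Let $I\preceq\nabla^2f\preceq\kappa I$. Let $X$ be square integrable, and let $\tau$ be a random matrix with $|\tau-I|\le\eta$. Suppose that $\E[A(X)\nabla f(X)]=\E[\tau\nabla A(X)]$ for all $A\in C_c^\infty(\R^d)$. Then $W_2(\mathrm{law}\,X,p_x^*)\le3\sqrt{d\kappa\eta}$.
\end{lemma}
\begin{proof}
Let $Y=X+sZ$, where $Z$ is a standard Gaussian vector independent of $(X,\tau)$. Let $q$ be the density of $Y$. The hypothesis and Gaussian integration by parts give
\[
\E[\nabla f(X)\mid Y]=\E[\tau Z\mid Y]/s,\qquad\nabla\log q(Y)=-\E[Z\mid Y]/s .
\]
Therefore
\[
\nabla\log\frac q{p_x^*}(Y)=\E\big[\nabla f(Y)-\nabla f(X)+(\tau-I)Z/s\ \big|\ Y\big],
\]
and this vector has $L^2$ norm at most $\sqrt d(\kappa s+\eta/s)$. Since $p_x^*$ is $1$-strongly log-concave, the Talagrand and logarithmic Sobolev inequalities give
\[
W_2^2(q,p_x^*)\le2\KL(q\,\|\,p_x^*)\le\E_q\big|\nabla\log(q/p_x^*)\big|^2 .
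\]
Add $\|Y-X\|=s\sqrt d$ and take $s=\sqrt{\eta/\kappa}$.
\end{proof}

\end{document}
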